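\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{Zeros of the S-matrix of chaotic cavities with localized losses:\\ an elementary derivation of the non-perturbative density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Fyodorov--Suwunnarat--Kottos formula for the density of S-matrix zeros of a chaotic cavity with $M$ channels, one absorber and broken time-reversal invariance. The cavity is modelled by a large GUE matrix, at any fixed bulk energy, with $M$ and the coupling strengths fixed but arbitrary. A one-row expansion of a determinant reduces the problem to the sine kernel of the closed cavity. With more computation, the same method proves their GOE formula for $M=1$, with a misprint corrected.
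\end{abstract}

A lossy cavity acts as a coherent perfect absorber when a zero of its scattering matrix reaches the real energy axis \cite{CGCS}. For a chaotic cavity the positions of these zeros are a question for Random Matrix Theory \cite{Li}. Fyodorov, Suwunnarat and Kottos \cite{FSK} gave their density for arbitrary coupling and absorption. They inferred it from known results on resonances and deferred a controlled derivation to later work. We have not found such a derivation in the literature.

The resonance results concern couplings of one sign. They were obtained from the supersymmetric $\sigma$-model, in \cite{FS} for broken and in \cite{SFT} for preserved time-reversal invariance; see also \cite{KO}. Rigorous work includes a supersymmetric treatment of band matrices in the $\sigma$-model approximation \cite{SS} and a study of the rank-one GUE case \cite{FKP}. The closest argument to ours is that of Fyodorov and Khoruzhenko \cite{FK}, which also yields higher correlation functions. It derives the joint density of all eigenvalues from a degenerate Itzykson--Zuber integral and reduces it to an average of determinants of a smaller non-Hermitian matrix. That average is evaluated by Grassmann integration, a Hubbard--Stratonovich transformation, a saddle-point analysis and a coset integral.

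In this paper we keep the reduction to a smaller determinant and dispense with the other steps. The main observation is that attaching a channel, of either sign, acts on the averaged determinants as a first-order differential operator. In the bulk limit this operator multiplies each plane wave of the sine kernel by a linear factor, and the density can be read off. We reach the determinant by counting single eigenvectors. This device is the partial Schur decomposition \cite{EKS} in the Kac--Rice form developed by Fyodorov \cite{KR}, see also \cite{FSS}. Row expansions were used for characteristic polynomials of Hermitian matrices by G\"otze and K\"osters \cite{GK}.

Let $H_n$ be an $n\times n$ GOE ($\beta=1$) or GUE ($\beta=2$) matrix with weight $\exp(-\frac{\beta N}{4}\Tr H_n^2)$, and let $H=H_N$. As in \cite{FSK}, the zeros $E_n+iY_n$ are the eigenvalues of
\[
J=H+i\Gamma,\qquad \Gamma=\mathrm{diag}(\gamma_1,\dots,\gamma_r,0,\dots,0).
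\]
The cavity with $M$ channels and one absorber has $r=M+1$, $\gamma_1=\dots=\gamma_M=\gamma>0$ and $\gamma_r=-\gamma_0<0$. We allow any nonzero real $\gamma_c$, with $r$ and the $\gamma_c$ fixed as $N\to\infty$. For $|E|<2$ put
\[
\omega=\pi\rho(E)=\sqrt{1-E^2/4},\qquad g_c=\frac{\gamma_c+\gamma_c^{-1}}{2\omega}.
\]
Thus $|g_c|\ge1$. For the cavity we write $g_1=\dots=g_M=g$ and $g_r=-g_0$. We study
\[
\mathcal P_N(y|E)=\frac1{N\rho(E)}\Big\langle\sum_n\delta(E-E_n)\,\delta(y-\beta\omega NY_n)\Big\rangle .
\]

\head{Non-perturbative densities.} The main result is Eq.~(11) of \cite{FSK}, which has a simple probabilistic meaning.

\head{Theorem 1.} {\it Let $\beta=2$, $|E|<2$ and $y\ne0$. As $N\to\infty$, $\mathcal P_N(y|E)$ converges to the probability density at $y$ of
\begin{equation}\label{mix}
\sum_{c=1}^r\frac{\epsilon_c}{g_c+\lambda},
\end{equation}
where $\lambda$ is uniform on $[-1,1]$, the $\epsilon_c$ are exponential with mean one, and all are independent. For $M$ channels and one absorber this density is
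\begin{equation}\label{gue}
\frac12\,\frac{\theta(-y)e^{g_0y}+\theta(y)e^{-gy}\sum_{l=0}^{M-1}\frac{[(g+g_0)y]^l}{l!}}{(g+g_0)^M}\int_{-1}^1e^{-y\lambda}(g+\lambda)^M(g_0-\lambda)\,d\lambda ,
\end{equation}
with $\theta$ the step function.}

\medskip
The function $\rho(E)\mathcal P_N(y|E)$ has mass at most one on $(-2,2)\times\mathbb R$, and its limit has mass one. By Scheff\'e's lemma the convergence therefore also holds in $L^1(dE\,dy)$. Eqs.~(12) and (13) of \cite{FSK} for $\beta=2$ follow at once from (\ref{mix}). The limit law has mean $\frac M2\ln\frac{g+1}{g-1}-\frac12\ln\frac{g_0+1}{g_0-1}$ when $g,g_0>1$, and it gives $y<0$ the probability $\frac12\int_{-1}^1\big(\frac{g+\lambda}{g+g_0}\big)^Md\lambda$.

\head{Theorem 2.} {\it Let $\beta=1$ and $|E|<2$, with one channel and one absorber. For $y>0$ and $g>1$, $\mathcal P_N(y|E)$ converges to
\begin{multline}\label{goe}
\frac1{4\pi}\int_{-1}^1d\lambda\,(1-\lambda^2)(g+\lambda)(g_0-\lambda)e^{-2\lambda y}\int_g^\infty dp_1\int_1^gdp_2\,(p_1-p_2)(p_1+p_2+2\lambda)^2\\
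\times\prod_{i=1,2}\frac{e^{-yp_i}}{(\lambda+p_i)^2\sqrt{(p_i^2-1)\,|p_i-g|\,(p_i+g_0)}}.
\end{multline}
For $g=1$ the answer is the limit of (\ref{goe}) as $g\downarrow1$. For $y<0$, replace $y$ by $-y$ and exchange $g$ and $g_0$.}

\medskip
This is Eq.~(14) of \cite{FSK}, where the factor $1-\lambda^2$ is misprinted as $(1-\lambda)^2$; compare \cite{SFT}. The next three sections prove Theorem 1. The two after them are needed only for Theorem 2.

\head{Counting eigenvectors.} If $Jv=zv$ and $|v|=1$, then $\im z=v^\dagger\Gamma v$. We therefore set
\[
Y=v^\dagger\Gamma v,\qquad z=E+iY,
\]
and count the zeros of the field $(v,E)\mapsto(J-z)v$ on $\mathbb{CP}^{N-1}\times\mathbb R$. Its values lie in the hyperplane $\{u:v^\dagger u\in\mathbb R\}$, which also has real dimension $2N-1$. Let $p_v$ be the density of $Hv$ on this hyperplane. Let $J_v$ and $\Gamma_v$ be the compressions of $J$ and $\Gamma$ to $v^\perp$.

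We use the Kac--Rice formula \cite[Theorem 6.2]{AW} in local coordinates. Let $F$ be a $C^1$ Gaussian field from an open set of $\mathbb R^d$ to $\mathbb R^d$, such that each $F(x)$ has a density and almost surely no zero is degenerate. Then the mean density of zeros at $x$ is the density of $F(x)$ at $0$, multiplied by the mean of $|\det F'(x)|$ given $F(x)=0$.

At a zero of our field, a variation with $\delta v\perp v$ produces $(J-z)\delta v-v\,\delta z$. The component in $v^\perp$ is $(J_v-z)\delta v$. The component along $v$ is $-\delta E$ plus a term linear in $\delta v$. Hence the Jacobian is $|\det(z-J_v)|^2$. Almost surely it is nonzero at every zero, because the discriminant of $J$ is a nonzero polynomial in $H$. The mean density of pairs $(v,E)$, relative to $dE$ and the uniform probability measure for $v$, is thus
\begin{equation}\label{kr}
\frac{\pi^{N-1}}{(N-1)!}\;p_v\big((z-i\Gamma)v\big)\,\av{|\det(z-J_v)|^2\ \big|\ Jv=zv}.
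\end{equation}
The prefactor is the volume of $\mathbb{CP}^{N-1}$. Pointwise values of $\mathcal P_N$ always mean those obtained by integrating (\ref{kr}).

\head{Attaching the channels one at a time.} Let $B=\mathrm{diag}(b_1,\dots,b_r,0,\dots,0)$ with complex $b_c$, define $B'$ likewise, and put
\[
D^{(r)}_n(z,z')=\av{\det(z-H_n-B)\det(z'-H_n-B')},\qquad D_n=D_n^{(0)}.
\]
Write $\mathcal A=z-N^{-1}\partial_z$ and $\mathcal A'=z'-N^{-1}\partial_{z'}$, and let $T$ raise the index $n$ by one. For both values of $\beta$ we claim that
\begin{equation}\label{key}
D_n^{(r)}=\prod_{c=1}^r\big(T-b_c'\mathcal A-b_c\mathcal A'+b_cb_c'\big)\,D_{n-r}.
\end{equation}
Indeed, let $\hat K$ be $z-H_n-B$ with row and column $r$ deleted. Then
\begin{equation}\label{row}
\det(z-H_n-B)=P-b_r\det\hat K,\qquad P=(z-x)\det\hat K-u^\dagger(\adj\hat K)u,
\end{equation}
where $x$ and $u$ are the diagonal and off-diagonal parts of column $r$ of $H_n$. The average of $P$ over $x$ and $u$ is $z\det\hat K-N^{-1}\Tr\adj\hat K=\mathcal A\det\hat K$. Multiplying (\ref{row}) by its primed copy and averaging gives
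\[
D_n^{(r)}=D_n^{(r-1)}+(b_rb_r'-b_r'\mathcal A-b_r\mathcal A')D_{n-1}^{(r-1)},
\]
which proves (\ref{key}) by induction.

Only the closed cavity is left. Put
\[
h_n=\frac{n!}{N^n},\qquad \mathcal N_n=\sqrt{\frac N{2\pi}}\,\frac{e^{-NE^2/2}}{h_n},\qquad m=\frac E2-i\omega\lambda .
\]
For $n=N-O(1)$, locally uniformly in complex $s,s'$,
\begin{equation}\label{closed}
\frac{\mathcal N_n}{N^{2/\beta}}D_n\Big(E+\frac sN,E+\frac{s'}N\Big)\to\int_{-1}^1e^{s\bar m+s'm}\,d\mu_\beta,\qquad d\mu_2=\frac{\omega}{2\pi}d\lambda,\quad d\mu_1=\frac{\omega^3}{2\pi}(1-\lambda^2)d\lambda .
\end{equation}
We treat $\beta=1$ later. For $\beta=2$ this is the classical sine-kernel limit, as we now recall.

Let $f_j=\mathcal A^j1$ be the monic Hermite polynomials, $\psi_j=(N/2\pi)^{1/4}h_j^{-1/2}e^{-Nz^2/4}f_j$, and $K_n=\sum_{j\le n}\psi_j(z)\psi_j(z')$. Heine's formula \cite{BH,Mehta} reads $D_n=h_n\sum_{j\le n}f_j(z)f_j(z')/h_j$. So (\ref{closed}) says that $K_n/N\to\sin\omega(s-s')/\pi(s-s')$. To see this for complex arguments, put $\psi(s)=\psi_n(E+s/N)$. The Hermite equation and the Christoffel--Darboux formula give (cf.\ \cite{AGZ})
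\[
\psi''=-(\omega^2+o(1))\psi,\qquad \frac{K_n}N=\frac{\psi(s)\psi'(s')-\psi'(s)\psi(s')}{s-s'}+\frac{\psi(s)\psi(s')}{2N}.
\]
The pointwise semicircle law \cite{Mehta} states that $K_n(E,E)/N\to\rho$ whenever $n/N\to1$. Hence $\psi'(0)^2+\omega^2\psi(0)^2\to\rho$, and $\psi(s)=\omega^{-1}\sqrt\rho\cos(\omega s+\phi_N)+o(1)$ locally uniformly in $\mathbb C$, with $\phi_N$ real. Substitution gives the limit.

We now insert (\ref{closed}) into (\ref{key}). Locally uniform limits of entire functions may be differentiated, and $h_{n+1}/h_n\to1$. So $T$, $\mathcal A$ and $\mathcal A'$ act under the integral as multiplication by $1$, $m$ and $\bar m$. For $z=E+iY$ with $y=\beta\omega NY$ fixed,
\begin{equation}\label{open}
\frac{\mathcal N_n}{N^{2/\beta}}D_n^{(r)}(z,\bar z)\to\int_{-1}^1e^{-2\lambda y/\beta}\prod_c\big(1-b_c'm-b_c\bar m+b_cb_c'\big)\,d\mu_\beta ,
\end{equation}
uniformly for bounded $b_c,b_c'$. When $b_c=-b_c'=i\gamma_c$, the factors are
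\[
F_c=1+\gamma_c^2+2\omega\gamma_c\lambda=2\omega\gamma_c(g_c+\lambda),
\]
which are positive for $|\lambda|<1$.

\head{Broken time-reversal invariance.} We prove Theorem 1. For the GUE, the entry $v^\dagger Hv$, the part of $Hv$ in $v^\perp$, and the compression of $H$ to $v^\perp$ are independent Gaussians. Therefore (\ref{kr}) equals
\begin{equation}\label{kr2}
\mathcal N_{N-1}\,e^{-N|\Gamma v|^2+NY^2}\av{|\det(z-H_{N-1}-i\Gamma_v)|^2}.
\end{equation}
This depends on $v$ only through $t_c=N|v_c|^2$, $c\le r$. We have $N|\Gamma v|^2=\sum\gamma_c^2t_c$ and $y=2\omega\sum\gamma_ct_c$. For uniform $v$, the density of $t\in\mathbb R_+^r$ is
\[
\frac{(N-1)!}{N^r(N-r-1)!}\Big(1-\frac1N\sum t_c\Big)_+^{N-r-1}.
\]
It is at most one and tends to $e^{-\sum t_c}$.

The matrix $\Gamma_v$ has rank at most $r$ and norm at most $\|\Gamma\|$. For fixed $t$ its nonzero eigenvalues tend to the $\gamma_c$, because $|\Gamma v|\to0$. Diagonalize it and apply (\ref{open}). The mean density of $(t,E)$, divided by $N\rho$, tends to
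\begin{equation}\label{tlaw}
e^{-\sum(1+\gamma_c^2)t_c}\,\frac12\int_{-1}^1e^{-\lambda y}\prod_cF_c\,d\lambda=\frac12\int_{-1}^1\prod_cF_c\,e^{-F_ct_c}\,d\lambda .
\end{equation}
On a hyperplane of fixed $y$ it is bounded by a constant times $e^{-\sum\gamma_c^2t_c}$, again by (\ref{open}). We may thus integrate the limit over that hyperplane. In (\ref{tlaw}), given $\lambda$, the $t_c$ are independent exponentials of rates $F_c$. Hence $2\omega\gamma_ct_c=\epsilon_c/(g_c+\lambda)$, which is (\ref{mix}).

For $M$ channels and one absorber, the density of (\ref{mix}) given $\lambda$ is the convolution
\[
(g+\lambda)^M(g_0-\lambda)\,e^{(g_0-\lambda)y}\int_{\max(y,0)}^\infty\frac{x^{M-1}e^{-(g+g_0)x}}{(M-1)!}\,dx .
\]
Doing the integral and averaging over $\lambda$ gives (\ref{gue}). This proves Theorem 1. \hfill$\square$

\head{Preserved time-reversal invariance.} For $\beta=1$ the condition $Jv=zv$ fixes $H$ on a real plane, which leaves one extra row in the determinant. We first obtain the limiting density for any $r$ and any signs. Put $\nu^2=1-\lambda^2$ and $L_c=g_c+\lambda$.

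\smallskip
{\it The closed cavity.} The limit (\ref{closed}) is known for real arguments \cite{BH,GK}; here is a derivation that covers complex ones. Averaging two copies of (\ref{row}) with $B=0$ gives
\[
D_{n+1}=\Big[\mathcal A\mathcal A'+\frac2N+\frac2{N^2(z-z')}(\partial_{z'}-\partial_z)\Big]D_n .
\]
By $f_j'=jf_{j-1}$ and the Christoffel--Darboux formula, the bracket maps $\mathsf f_j=f_j(z)f_j(z')/h_j$ to $N^{-1}[(j+1)\mathsf f_{j+1}+2\sum_{i\le j}\mathsf f_i]$. Induction gives $D_n=h_n\sum_{j\le n}(n-j+1)\mathsf f_j$. Thus $K_n$ is replaced by $\sum_{l\le n}K_l$.

If $l/N\to x>E^2/4$, rescaling the sine-kernel limit gives $K_l/N\to\frac1{2\pi}\int_{p^2<x-E^2/4}e^{ip(s-s')}dp$. For $l\le l'$ we have $|K_l(z,z')|^2\le K_{l'}(z,\bar z)K_{l'}(z',\bar z')$. This bounds all terms and shows that those with $l/N\le E^2/4$ are negligible. Integration over $x<1$ yields (\ref{closed}).

\smallskip
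{\it The extra row.} Let $K=z-H_n-i\Gamma$, with adjugate $(\mathsf a_{cd})$. Write $X\rightsquigarrow x(\lambda)$ when $\mathcal N_nN^{-2}\av X\to\int x\,e^{-2\lambda y}\prod_cF_c\,d\mu_1$. Differentiating (\ref{open}) in $b_c$ and $b_d'$ gives
\[
\mathsf a_{cc}\overline{\det K}\rightsquigarrow G_c=\frac{\bar m+i\gamma_c}{F_c},\qquad \mathsf a_{cc}\bar{\mathsf a}_{dd}\rightsquigarrow G_c\bar G_d+\delta_{cd}\frac{\omega^2\nu^2}{F_c^2}.
\]
For $c\ne d$, the entry $\mathsf a_{cd}$ does not depend on $\gamma_c$ or $\gamma_d$, so we may compute its second moment with both set to zero. Rotation invariance in that plane then gives $2\av{|\mathsf a_{cd}|^2}=\av{|\mathsf a_{cc}|^2}-\av{\mathsf a_{cc}\bar{\mathsf a}_{dd}}$. Hence $|\mathsf a_{cd}|^2\rightsquigarrow\omega^2\nu^2/(2F_cF_d)$. All other products involving $\mathsf a_{cd}=\mathsf a_{dc}$ have mean zero, by sign changes of the coordinates. So for $u_0\in\mathbb C$ and $u\in\mathbb C^r$,
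\begin{equation}\label{border}
|u_0\det K-u^T(\adj K)u|^2\rightsquigarrow\Big|u_0-\sum u_c^2G_c\Big|^2+\omega^2\nu^2\Big(\sum\frac{|u_c|^2}{F_c}\Big)^2 .
\end{equation}
By rotation, the normalized average also converges when the $r\times r$ block of $\Gamma$ is any real symmetric matrix. It is a polynomial of bounded degree in this block, in $u_0,u$ and in their conjugates. The convergence is therefore locally uniform in these data.

\smallskip
{\it The eigenvector integral.} A real eigenvector of $J$ would be a common eigenvector of $H$ and $\Gamma$, and almost surely there is none. So, up to a phase,
\[
v=\cos\vartheta\,e_1+i\sin\vartheta\,e_2,\qquad 0<\vartheta<\pi/4,
\]
for almost every $v$, with $V=(e_1,e_2)$ a real orthonormal frame. Put $\tau=\tan\vartheta$, $\alpha=\cos2\vartheta$ and $\sigma=1/(1-\alpha^2)$. For uniform $v$ the frame is Haar distributed and independent of $\vartheta$. The singular-value density $\propto\sin^{N-2}2\vartheta\cos2\vartheta$ of $(\re v,\im v)$ gives $\sigma$ the density $\frac12(N-1)\sigma^{-(N+1)/2}$ on $(1,\infty)$.

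The equation $Jv=zv$ reads $HV=EV+C$, where $C=\big(\tau(\Gamma-Y)e_2,\,-\tau^{-1}(\Gamma-Y)e_1\big)$. Define a norm by $[C]^2=2\|C\|^2-\|V^TC\|^2$, with Hilbert--Schmidt norms on the right. The map from the $2N-1$ independent entries of $HV$ to $Hv$ has Jacobian $(2\sqrt\sigma)^{1-N}$. Hence
\[
p_v=(2\sqrt\sigma)^{N-1}\Big(\frac N{2\pi}\Big)^{N-3/2}\frac N{4\pi}\,e^{-NE^2/2-N\Xi},\qquad \Xi=\frac E2\Tr V^TC+\frac14[C]^2 .
\]

Let $v'=i\sin\vartheta\,e_1+\cos\vartheta\,e_2$, so that $v'\perp v$ and $\bar v=\alpha v-i\sigma^{-1/2}v'$. Put $w=(z-J)\bar v=-2i(\Gamma-Y)\bar v$. Since $z-J$ is symmetric and annihilates $v$, we have $(z-J)v'=i\sqrt\sigma\,w$ and $v'^\dagger(z-J)=i\alpha\sqrt\sigma\,w^T$. Therefore
\[
\det(z-J_v)=-\alpha\sigma\big(u_0\det K-u^T(\adj K)u\big),\qquad u_0=\bar v^Tw.
\]
Here $K$ and $u$ are the compression of $z-J$ and the projection of $w$ to $\{e_1,e_2\}^\perp$, on which $H$ is an independent copy of $H_{N-2}$. Thus (\ref{kr}), multiplied by the density of $\sigma$, is
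\begin{equation}\label{kr1}
\tfrac14N\,(\sigma-1)\,e^{-N\Xi}\,\mathcal N_{N-2}\av{|u_0\det K-u^T(\adj K)u|^2}.
\end{equation}

Let $\xi,\eta,\varphi$ be the first $r$ components of $\sqrt Ne_1,\sqrt Ne_2,\sqrt Nv$, and let $NA$ be the $2\times2$ Gram matrix of $\xi,\eta$. The pair $(\xi,\eta)$ has density $(1+o(1))(2\pi)^{-r}\det(1-A)^{(N-r-3)/2}$, which tends to the standard Gaussian density. Put
\[
y_c=\omega\gamma_c|\varphi_c|^2,\qquad \zeta_c=\tfrac12(1-\gamma_c^2-iE\gamma_c)\varphi_c^2,
\]
so that $y=\sum y_c$ and $|\zeta_c|^2=(g_c^2-1)y_c^2$. For fixed $\sigma,\xi,\eta$, the total exponent $N\Xi+\frac12(|\xi|^2+|\eta|^2)$ tends to
\[
\frac12\sum_c\Big[(1+\gamma_c^2\tau^{-2})\xi_c^2+(1+\gamma_c^2\tau^2)\eta_c^2+E\gamma_c(\tau-\tau^{-1})\xi_c\eta_c\Big]=2\sigma\sum_c(g_cy_c-\alpha\re\zeta_c).
\]
Start a basis of $\{e_1,e_2\}^\perp$ by orthonormalizing the projections of the first $r$ coordinate vectors. The compressed $\Gamma$ and $\sqrt Nu$ are supported on these $r$ vectors, and they tend to $\Gamma$ and $-2i\Gamma\bar\varphi$. Since $1+2i\gamma_cG_c=(1-\gamma_c^2+iE\gamma_c)/F_c$, the right side of (\ref{border}), evaluated at $Nu_0$ and $\sqrt Nu$, tends to $4R/\omega^2$, where
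\[
R=\Big|\sum_c\Big(\frac{\zeta_c}{L_c}-\alpha y_c\Big)\Big|^2+\nu^2\Big(\sum_c\frac{y_c}{L_c}\Big)^2 .
\]
Integrating (\ref{kr1}) at fixed $y\neq0$, we obtain
\begin{gather}\label{pos}
\lim_{N\to\infty}\mathcal P_N(y|E)=\frac12\int_1^\infty(\sigma-1)\,d\sigma\int_{-1}^1\nu^2e^{-2\lambda y}\,\Phi(y)\,d\lambda,\\
\Phi(y)=\int\delta\Big(y-\sum y_c\Big)\,R\,\prod_cF_c\,e^{-2\sigma(g_cy_c-\alpha\re\zeta_c)}\,\frac{d\xi_c\,d\eta_c}{2\pi}.\notag
\end{gather}

To justify this passage to the limit, let $C_0$ be $C$ with $Y$ replaced by $0$, and put $\Lambda=-\ln\det(1-A)$. In an eigenbasis of $A$, with eigenvalues $\delta_i$, let $x_{ij}$ be the entries of $V^TC_0$. Only the first $r$ rows of $C_0$ are nonzero, so Bessel's inequality gives $\|C_0\|^2\ge\sum x_{ij}^2/\delta_i$. Hence $[C_0]^2\ge\sum x_{ii}^2(2-\delta_i)/\delta_i$. By Cauchy--Schwarz and $\delta/(2-\delta)\le-\frac12\ln(1-\delta)$,
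\[
|\Tr V^TC|=|\Tr V^TC_0|\le[C_0]\sqrt{\Lambda/2}\le\tfrac14[C_0]^2+\tfrac12\Lambda .
\]
Now $|E|<2$ and $N[C-C_0]^2=O(\sigma/N)$. So for large $N$ and some $\varepsilon,\varepsilon'>0$,
\[
N\Xi+\tfrac12(N-r-3)\Lambda\ \ge\ \varepsilon N(\|C_0\|^2+\Tr A)-O(\sigma/N)\ \ge\ \varepsilon'\sigma|\varphi|^2-O(\sigma/N).
\]
At fixed $y\ne0$, $|\varphi|$ is bounded below, so this is at least a positive multiple of $\sigma+|\varphi|^2$. The remaining normalized factors are polynomially bounded in $\sigma$ and $|\varphi|$, by the uniformity in (\ref{border}). Dominated convergence proves (\ref{pos}). It also shows that (\ref{pos}) is continuous in the $\gamma_c$.

\head{Reduction to a three-fold integral.} It remains to turn (\ref{pos}) into (\ref{goe}), by a Laplace transform and an integration by parts. By continuity and the symmetry $J\to\bar J$ we may assume $g>1$ and $y>0$.

\smallskip
{\it The Laplace transform.} For $|\re\kappa|<1$, Gaussian integration gives
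\[
\int e^{2\kappa y}\Phi(y)\,dy=Z\bar R,\qquad Z=\prod_c\frac{|L_c|}{\sqrt{Q_c}},\qquad Q_c=g_c^2-2\kappa g_c+\frac{\kappa^2}\sigma+\sigma-1 .
\]
Here $\bar R$ is the mean of $R$ in the Gaussian law tilted by $e^{2\kappa y}$, continued analytically from real $\kappa$. In that law the channels are independent. With $a=\kappa/\sigma$ and $X_c=1/Q_c$, the means of $y_c$ and $\zeta_c$ are $\frac12(g_c-a)X_c$ and $\frac12\alpha(g_c^2-1)X_c$. For real $t_0$ and complex $t$, the variance of $t_0y_c+\re(t\zeta_c)$ is twice its squared mean plus $(|t|^2(g_c^2-1)-t_0^2)X_c/4\sigma$. Put $\mu=a+\lambda$ and
\[
\mathsf q(x,x')=\alpha^2\big((a-\lambda)x-\nu^2x'\big)^2+\nu^2(x-\mu x')^2 .
\]
Using $g_c^2-1=L_c^2-2\lambda L_c-\nu^2$, we find
\begin{equation}\label{Rbar}
4\bar R=\mathsf q\Big(\sum X_c,\sum\frac{X_c}{L_c}\Big)+\sum_c\Big[2\,\mathsf q\Big(X_c,\frac{X_c}{L_c}\Big)+\frac{X_c}\sigma\Big(2-\alpha^2-\frac{4\lambda}{L_c}-\frac{3\nu^2}{L_c^2}\Big)\Big].
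\end{equation}

\smallskip
{\it Two differential identities.} From now on, derivatives in $\lambda$ and $\sigma$ are taken at fixed $k=\kappa+\lambda$. Put $j=k+(\sigma-1)a$ and $q=\sigma\mu^2+(\sigma-1)\nu^2$. Then $Q_c=L_c^2-2kL_c+q$ and
\begin{equation}\label{ids}
\mu j+(\sigma-1)(1-a^2)=q,\qquad \nu^2j-\sigma\mu(1-a^2)=(a-\lambda)q .
\end{equation}
Define $W=(\sigma-1)\nu^2/(\sigma q)$ and
\begin{gather*}
\mathcal M=\nu^2\partial_\lambda^2+4\sigma(\sigma-1)\partial_\sigma^2+d_1\partial_\lambda+d_2\partial_\sigma,\\
d_1=-4\lambda-\frac{2\nu^2(2j-k)}q,\qquad d_2=2-2\sigma+\frac{4\sigma\mu(2j-k)}q .
\end{gather*}
With $\mathcal M^*$ the formal transpose, we claim that
\begin{equation}\label{two}
W\mathcal MZ=4(\sigma-1)\nu^2Z\bar R,\qquad \mathcal M^*W=\frac{4\nu^2k^2}{\sigma q^2}.
\end{equation}

For the first identity, drop the index $c$ and let $\ell=\ln(|L|/\sqrt Q)$. Then
\begin{align*}
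\ell_\lambda&=X\Big(\frac qL-j\Big),&\ell_{\lambda\lambda}&=2\ell_\lambda^2+X\Big(\alpha^2+\frac{4j-2k}L-\frac{3q}{L^2}\Big),\\
\ell_\sigma&=-\tfrac12(1-a^2)X,&\ell_{\sigma\sigma}&=2\ell_\sigma^2-a^2X/\sigma .
\end{align*}
By (\ref{ids}), the two linear forms squared in $\mathsf q(X,X/L)$ are $(2\sigma\mu\ell_\sigma-\nu^2\ell_\lambda)/q$ and $-(\mu\ell_\lambda+2(\sigma-1)\ell_\sigma)/q$. Hence $\sigma q\,\mathsf q=\nu^2\ell_\lambda^2+4\sigma(\sigma-1)\ell_\sigma^2$. By linearity the same holds for the sums over $c$, with $\ln Z$ in place of $\ell$. This accounts for all the $\mathsf q$ terms in (\ref{Rbar}). The coefficients of $X/L^2$ and $X/L$ agree by inspection. By (\ref{ids}), agreement of the coefficients of $X$ amounts to
\[
(2-\alpha^2)q=\alpha^2\nu^2+(\sigma-1)(1-5a^2)+4\lambda j+2(2j-k)(a-\lambda),
\]
which follows on substituting $k=\lambda+\sigma a$.

For the second identity, write $\mathcal M^*W=\partial_\lambda U_1+\partial_\sigma U_2$. Using $q_\lambda=2(\sigma-1)a$, $q_\sigma=1-a^2$ and (\ref{ids}),
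\begin{align*}
U_1&=\partial_\lambda(\nu^2W)-d_1W=2\nu^2jW/q,\\
U_2&=\partial_\sigma\big(4\sigma(\sigma-1)W\big)-d_2W=\big(6\sigma-2-4\sigma(\sigma-1)a\mu/q\big)W .
\end{align*}
Differentiate once more and combine the terms in $q^{-3}$ by the second relation in (\ref{ids}). Then $q^2\nu^{-2}\mathcal M^*W$ equals
\[
(6-2\sigma^{-2})q-8\alpha^2\lambda j-2\alpha^4\nu^2-\alpha^2(6\sigma-2)(1-a^2)-8(\sigma-1)a\mu+12\alpha^2(\sigma-1)a\lambda .
\]
This expands to $4(\lambda+\sigma a)^2/\sigma$, which proves (\ref{two}).

\smallskip
{\it Inversion.} Now $r=2$, $g_1=g$ and $g_2=-g_0$. The function $Z\bar R$ is $O(\kappa^{-2})$ at infinity. It is analytic off the two real segments $Q_1\le0$ and $Q_2\le0$, which lie in $\kappa\ge\sqrt\sigma$ and $\kappa\le-\sqrt\sigma$ respectively. For $y>0$ we therefore have $e^{-2\lambda y}\Phi(y)=\frac1{\pi i}\oint e^{-2ky}Z\bar R\,dk$, clockwise around the first segment.

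Insert into (\ref{pos}) a smooth cutoff $0\le\chi(\lambda,\sigma)\le1$ with compact support in $(-1,1)\times(1,\infty)$. On this support the first segment stays in a compact part of $k>0$, the second stays in $k<0$, and the zeros of $q$ stay away from the real $k$-axis. So one thin loop serves for all $(\lambda,\sigma)$. Integrate by parts using the first identity in (\ref{two}), then shrink the loop onto the segment. The cut-off integral becomes
\begin{equation}\label{cut}
\frac1{4\pi}\int_{Q_1<0}e^{-2ky}\,|Z|\;\mathcal M^*(\chi W)\,d\kappa\,d\sigma\,d\lambda .
\end{equation}

Write $\kappa=\cosh\vartheta_1\cosh\vartheta_2$ and $\sigma=\cosh^2\vartheta_2$ with $\vartheta_i>0$, and let $p_{1,2}=\cosh(\vartheta_1\pm\vartheta_2)$. Then
\[
Q_c=(g_c-p_1)(g_c-p_2),\qquad q=(\lambda+p_1)(\lambda+p_2),\qquad 2k=p_1+p_2+2\lambda .
\]
The region $Q_1<0$ covers $1<p_2<g<p_1$ twice. Summed over the two sheets, $d\kappa\,d\sigma/\sigma$ becomes $(p_1-p_2)\,dp_1dp_2/\sqrt{(p_1^2-1)(p_2^2-1)}$. By the second identity in (\ref{two}), the integral (\ref{cut}) with $\chi=1$ is exactly (\ref{goe}).

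To remove the cutoff, let $\chi$ be eventually one on every compact set, with $\nu^{2i}\partial_\lambda^i\chi$ and $(\sigma-1)^i\partial_\sigma^i\chi$ uniformly bounded for $i=1,2$. We have
\[
\mathcal M^*(\chi W)=\chi\mathcal M^*W+\nu^2W\chi_{\lambda\lambda}+4\sigma(\sigma-1)W\chi_{\sigma\sigma}+(2U_1+d_1W)\chi_\lambda+(2U_2+d_2W)\chi_\sigma .
\]
For real $k$, both $\sigma\mu^2$ and $(\sigma-1)\nu^2$ are at most $q$. Also $2j-k=\mu+3(\sigma-1)a$ and $k=\mu+(\sigma-1)a$. It follows that every term is bounded by $1/q$ times a fixed polynomial in $\sigma$ and $\kappa$. This bound is integrable against $e^{-2ky}|Z|$, since $\sigma,\kappa\le p_1^2$, $p_1>g>1$, and $\int d\lambda/(\lambda+p_2)$ is only logarithmically singular at $p_2=1$. Dominated convergence completes the proof of Theorem 2. \hfill$\square$

\head{Conclusions.} For broken time-reversal invariance, the density of zeros follows from one Jacobian, the row expansion (\ref{row}) and the sine kernel. The variable $\lambda$ labels the plane waves in that kernel. Given $\lambda$, each channel and each absorber contributes an independent exponential to the height of a zero, and its sign plays no role in the proof. For preserved time-reversal invariance the same steps give the positive representation (\ref{pos}) for any fixed number of channels and absorbers. For one of each it reduces to the formula of \cite{FSK}.

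\end{document}
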